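\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sb}{\overline{S}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{The Exact Price of Learning a Variable Bipartition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a bipartition $(S,\Sb)$ of the variables of $F\colon\Sigma^n\to\mathbb{Z}_2$ is the Hamming distance from $F$ to the nearest function $f(x_S)+g(x_{\Sb})$. Bogdanov and Wang approximate the optimal cost $\delta$ within a factor of $O(n^2)$ and leave open how much loss is necessary. We determine the loss exactly for every constant $\delta\le 1/7$. For every fixed $\eps>0$:
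\begin{enumerate}
\item A bipartition of cost
\[ \tfrac14\bigl(1+2\delta-\sqrt{1-4\delta}\bigr)+\eps=\delta+\delta^2/2+O(\delta^3)+\eps \]
can be learned from queries in quasi-polynomial time. For larger $\delta$ the same algorithm achieves $2\delta(1-\delta)+\eps$.
\item Achieving the displayed bound with $-\eps$ in place of $+\eps$ is NP-hard, even for uniform Boolean variables and with $F$ given by a circuit.
\end{enumerate}
\end{abstract}

\section{Introduction}

A function that is close to a sum of two functions on disjoint sets of variables can be studied one half at a time, provided that the halves can be found. Bogdanov and Wang~\cite{BW} posed this as a problem of agnostic learning. We have query access to a function $F$ of a set $V$ of $n$ variables, which take values in a finite set $\Sigma$ under a sampleable product measure. For $\mathbb{Z}_2$-valued $F$, the cost of a \emph{cut} $\emptyset\ne S\subsetneq V$ and the optimal cost are
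\[ \delta(S)=\min_{f,g}\Pr[F(x)\ne f(x_S)+g(x_{\Sb})],\qquad \delta_2(F)=\min_S\delta(S). \]

For real functions under the 2-norm the squared cost is submodular, and they minimize it up to an additive error with Queyranne's algorithm~\cite{Q}. Under the Hamming metric they obtain cost $O(n^2)(\delta_2(F)+\eps)$, which is vacuous once the noise rate is well above $1/n^2$. Their hardness result concerns only errors $\eps$ that shrink with $|\Sigma|$. At a constant noise rate this leaves every possibility open, from finding a nearly optimal cut to being unable to beat the trivial cost $1/2$.

\paragraph{Our contributions} We show that the unavoidable loss is of second order in the noise rate, and we compute it. Let
\[ \Lambda(\delta)=\begin{cases}\frac14\bigl(1+2\delta-\sqrt{1-4\delta}\bigr)&\text{if }\delta\le1/7,\\ 2\delta(1-\delta)&\text{if }\delta>1/7.\end{cases} \]

\begin{theorem}\label{thm:alg}
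For every fixed $\eps>0$ there is a randomized algorithm that, given oracle access to $F\colon\Sigma^n\to\mathbb{Z}_2$, runs in time $\exp(\polylog n)$ and with probability at least $2/3$ outputs a cut of cost at most $\Lambda(\delta_2(F))+\eps$.
\end{theorem}

The running time does not depend on $|\Sigma|$. Apart from the additive $\eps$, the approximation ratio is at most $12/7$ and tends to $1$ as $\delta_2(F)\to0$. At the other extreme, any constant advantage over cost $1/2$ leads to a cut with constant advantage.

The first branch of $\Lambda$ cannot be improved at any point.

\begin{theorem}\label{thm:hard}
Fix $0<\delta\le1/7$ and $\eps>0$. The following task is NP-hard under Turing reductions: given a circuit for $F\colon\{0,1\}^n\to\mathbb{Z}_2$ with $\delta_2(F)\le\delta$ under the uniform measure, find a cut of cost at most $\Lambda(\delta)-\eps$.
\end{theorem}

Thus the guarantee of Theorem~\ref{thm:alg} is optimal for $\delta\le1/7$ unless NP has randomized quasi-polynomial time algorithms. Theorem~\ref{thm:hard} uses Bonnet's recent inapproximability theorem for carving-width~\cite{Bon}. The Small-Set Expansion Hypothesis can be used in its place.

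We do not know whether Theorem~\ref{thm:alg} holds in polynomial time. We also leave open the optimal curve above $1/7$, other groups, and partitions into more than two parts.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Notation & Meaning & Notation & Meaning\\
\midrule
$S$ & the unknown cut & $\psi$ & the function $(-1)^F$\\
$v$ & a set of variables on one side & $\psi_x$ & the matrix of $\psi$ with $v$ set to $x$\\
$\Phi(S)$ & the correlation $1-2\delta(S)$ & $\row(v),\col(v)$ & dependence of $\psi_x$ on $x$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Ideas and techniques} The curve comes from the function $\mathrm{OR}(\sigma_1,\dots,\sigma_n)\cdot(z_1+\dots+z_n)$. Here variable $i$ is a pair of bits $(\sigma_i,z_i)$, the $z_i$ are uniform, and the OR vanishes with probability $p^2\ge1/2$. Cutting off one variable gives correlation about $p^2$. A bisection gives $p^2+(1-p)^2$, because both sides may see a $1$ among their own $\sigma_i$. The Hamming metric can therefore reward balance, and balanced cuts are hard to find.

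The algorithm shows that nothing else is lost. It merges variables into blocks that respect the optimal cut $S$, until some block is an entire side or is \emph{neutral}. A neutral block is one that looks as though it could belong to either side. Cutting it off is never worse than cutting off one variable in the example above (Proposition~\ref{prop:neutral}).

If there is no such block, we compute for each block a distribution on the other variables that lies almost entirely on its own side (Proposition~\ref{prop:arrows}). This is the main step. We denoise the effect of changing the block, reveal a random input one coordinate at a time, and record which coordinates move the prediction of that effect. The prediction depends on hidden information. However, this information has small entropy, so it barely changes the quadratic variation, as in Girsanov's theorem. Random walks on the resulting distributions then identify merges that are certain to be correct.

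Several tools are borrowed. Guessing a short advice string is standard in local list decoding~\cite{IJKW}. Our denoising is in the spirit of weak regularity~\cite{FK}, and conditioning on a random number of probes follows correlation rounding~\cite{RT}. The entropy argument for random walks appears in~\cite{BDKY}. The recursion in the hardness proof is the classical one for width parameters~\cite{RS,KRY}.

\paragraph{Relation to earlier work} For a known partition, direct sums are testable with a constant number of queries~\cite{DDGKS,DG,WYZ}, and the cost of a bipartition has an approximation scheme~\cite{KS}. So $\Lambda(\delta)-\delta$ is purely the price of not knowing the cut. We are not aware of a published improvement on the Hamming bound of~\cite{BW}. The analogous question for copies of a quantum state is the hidden cut problem. It is solved for exact product states~\cite{BGW}, and heuristics have been proposed for the noisy case~\cite{SKZDS}. Our algorithm needs queries and does not apply in that model.

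\section{Further definitions}

Constants in $O(\cdot)$ may depend on $\eps$ unless we call them absolute, and $n$ is assumed large. A function or matrix is \emph{bounded} if its values lie in $[-1,1]$. Inner products, norms and matrix products are taken with respect to the underlying probability measures, so $(Mw)(a)=\E_bM(a,b)w(b)$. The operator and Hilbert--Schmidt norms of a bounded matrix satisfy $\norm{M}_\op\le\norm{M}_\HS\le1$. We write $\norm{M}_\square$ for the maximum of $\norm{Mw}_1$ over bounded $w$.

View $\psi=(-1)^F$ as a matrix whose rows are assignments to $S$ and whose columns are assignments to $\Sb$. Then $\Phi(S):=\norm{\psi}_\square=1-2\delta(S)$.

Let $v$ be a nonempty proper subset of $S$ or of $\Sb$. Fixing $v$ to an assignment $x$ leaves a matrix $\psi_x$ with row variables $S\setminus v$ and column variables $\Sb\setminus v$. Given an integer $k$, put
\[ G^i_x(b_1,\dots,b_i)=\E_a\,\psi_x(a,b_1)\cdots\psi_x(a,b_i),\qquad \row(v)=\sum_{i=1}^k\E_{x,x'}\norm{G^i_x-G^i_{x'}}_2^2 . \]
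Define $\col(v)$ in the same way from the transposed matrices. We call $v$ \emph{$(k,\eta)$-neutral for $S$} if $\row(v)\le\eta$ and $\col(v)\le\eta$.

\begin{fact}\label{fact:few}
The values $\row(v)$ of disjoint sets $v\subsetneq S$ sum to at most $2k$. The same holds for $\col$ and $\Sb$.
\end{fact}
\begin{proof}
$G^i_x$ is the conditional expectation of the unit vector $\psi(a,\cdot)^{\otimes i}$ given $a_v=x$. After centering, conditional expectations on disjoint sets of independent variables are orthogonal.
\end{proof}

\section{Replacing a cut by a neutral set}

In this section we show where the curve $\Lambda$ enters the upper bound.

\begin{proposition}\label{prop:neutral}
For every $\eps>0$ there are $k$ and $\eta>0$ such that every $v$ that is $(k,\eta)$-neutral for $S$ satisfies $\delta(v)\le\Lambda(\delta(S))+\eps$.
\end{proposition}

We need an elementary inequality. For $r,t\ge0$ let $h_r(t)=r+t^2/(4r)$ if $t<2r$, and $h_r(t)=t$ otherwise. This function of $t$ is convex, increasing and 1-Lipschitz.

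\begin{fact}\label{fact:interval}
If $X$ takes values in an interval of length $2r$, then $\E|X|\le h_r(|\E X|)$.
\end{fact}
\begin{proof}
We may assume that $t=\E X\ge0$ and that the interval is $[-c,2r-c]$ with $0<c<2r$. The negative part of $X$ is at most $c(2r-c-X)/(2r)$. Hence $\E|X|\le t+c(2r-c-t)/r\le t+(2r-t)^2/(4r)=h_r(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neutral}]
Write $\theta=\Phi(S)$ and $\phi=\Phi(v)$. Let $\zeta>0$ be small in terms of $\eps$. All $O(\cdot)$ constants in this proof are absolute.

Choose a polynomial $\sum_{i\le k}c_it^i$ within $\zeta^2/8$ of $|t|$ on $[-1,1]$. Since $\E_a(\psi_xw)(a)^i=\ip{G^i_x,w^{\otimes i}}$, every bounded $w$ satisfies
\[ \bigl|\norm{\psi_xw}_1-\norm{\psi_{x'}w}_1\bigr|\le\zeta^2/4+\sum\nolimits_{i\ge1}|c_i|\,\norm{G^i_x-G^i_{x'}}_2 . \]
The analogous bound holds for the transposes. For small $\eta$ the two right-hand sides have total expectation at most $\zeta^2$. Fix $x'$ so that this still holds, and put $A=\psi_{x'}$. As $\theta\le\E_x\norm{\psi_x}_\square$, we have $\norm{A}_\square\ge\theta-\zeta$.

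With probability at least $1-\zeta$ over $x$, both right-hand sides are at most $\zeta$. From now on $x$ is conditioned on this event. By the minimax theorem, with $u,w,w'$ bounded,
\[ \min_{w'}\norm{\psi_xw-Aw'}_1=\max_u\bigl(\ip{u,\psi_xw}-\norm{A^*u}_1\bigr)\le\max_u\bigl(\norm{\psi_x^*u}_1-\norm{A^*u}_1\bigr)\le\zeta. \]
So for each $x$ and bounded $w$ there is a bounded $w'$ with
\begin{equation}\label{eq:transport}
\norm{\psi_xw-Aw'}_1\le\zeta,\qquad\text{and also}\qquad\norm{\psi_xw}_1\ge\norm{Aw}_1-\zeta.
\end{equation}
A product $u(a)w(b)$ depends only on variables outside $v$. Therefore, for all signs $s(x)$ and bounded $w$,
\begin{equation}\label{eq:phi}
\phi+\zeta\ge\norm{\E_x\,s(x)\psi_xw}_1 .
\end{equation}

\emph{The bound for all $\theta$.} Let $w_0$ be a $\pm1$-valued function attaining $\norm{A}_\square$, and let $z_x=\psi_xw_0$. By~\eqref{eq:phi}, $\phi+\zeta\ge\E_x|\ip{u,z_x}|$ for every bounded $u$. Taking $u$ to be a random column of $A$ gives
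\[ \phi+\zeta\ge\E_x\norm{A^*z_x}_1\ge\E_x\ip{Aw_0',z_x}\ge\E_x\norm{z_x}_2^2-\zeta\ge\theta^2-O(\zeta). \]
This is the second branch of $\Lambda$.

\emph{Choosing consistent signs.} Now let $\delta(S)\le1/7$, so $\theta\ge5/7>0.7$. We use the inequality $|s+t|\le1+st$ for $s,t\in[-1,1]$. Suppose that $\ip{u_1,Bw_1}$ and $\ip{u_2,Bw_2}$ are at least $0.7$, where all five objects are bounded. Then
\begin{equation}\label{eq:pair}
\ip{u_1,u_2}\ip{w_1,w_2}\ge\norm{u_1\otimes w_1+u_2\otimes w_2}_1-1\ge0.4 .
\end{equation}
Bounded functions also satisfy $\ip{w_1,w_2}+\ip{w_1,w_3}-\ip{w_2,w_3}\le1$. So among bounded $w$ with $\norm{Aw}_1\ge0.7$, having positive inner product is an equivalence relation. It has two classes, which are exchanged by negation.

For $0.7\le\tau\le\theta-\zeta$, let $W_\tau$ consist of the $w$ in the class of $w_0$ with $\norm{Aw}_1\ge\tau$. Its radius is
\[ r(\tau)=\min_{g\text{ bounded}}\ \max_{w\in W_\tau}\norm{w-g}_1 . \]
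Taking $g=w_0$ shows that $r(\tau)\le0.6$. The radius is monotone, so some $\tau\ge\theta-3\sqrt\zeta$ satisfies $r:=r(\tau-2\zeta)\le r(\tau)+\sqrt\zeta$.

Fix $x$, take $w_1,w_2\in W_\tau$, and let $u_i=\sign(\psi_xw_i)$. By~\eqref{eq:transport}, both $\ip{u_i,\psi_xw_i}$ and $\ip{u_i,Aw_i'}$ are at least $\tau-2\zeta$. Inequality~\eqref{eq:pair} for $\psi_x$ gives $\ip{u_1,u_2}>0$, and then for $A$ it gives $\ip{w_1',w_2'}>0$. Hence there is a single sign $s(x)$ such that $s(x)w'\in W_{\tau-2\zeta}$ for all $w\in W_\tau$.

\emph{Averaging.} By the minimax theorem there is a random $w\in W_\tau$ with $\E\norm{w-g}_1\ge r(\tau)$ for all bounded $g$. Let $\bar w=\E w$. Taking $g=\sign\bar w$ gives $\norm{\bar w}_1\le1-r+\sqrt\zeta$. So the function $z=\E_xs(x)\psi_x\bar w$ satisfies $|z|\le1-r+\sqrt\zeta$ pointwise. By~\eqref{eq:phi} it also satisfies $\norm{z}_1\le\phi+\zeta$.

For a fixed row $a$ and independent random $x$ and $w$, the variable $X_a=s(x)(Aw')(a)$ stays in an interval of length $2r$. Moreover $\E_a\E|X_a|\ge\tau-2\zeta$ and $\E_a|\E X_a-z(a)|\le\zeta$. By Fact~\ref{fact:interval},
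\[ \theta-O(\sqrt\zeta)\le\E_a\,h_r\bigl(\min\{|z(a)|,1-r\}\bigr). \]
If $1/3\le r\le0.6$, the right-hand side is at most $r+(1-r)^2/(4r)\le2/3$, which is impossible. So $r<1/3$ and $h_r(1-r)=1-r$. Bounding $h_r$ by its chord over $[0,1-r]$, we obtain
\[ \theta-O(\sqrt\zeta)\le r+\phi\,\frac{1-2r}{1-r}=1+2\phi-(1-r)-\frac{\phi}{1-r}\le\phi+(1-\sqrt\phi)^2 . \]
Let $p=(1+\sqrt{1-4\delta(S)})/2$, so that $\theta=p^2+(1-p)^2$. The bound for all $\theta$ gives $\sqrt\phi\ge0.7$, and $t^2+(1-t)^2$ has slope at least $0.8$ for $t\ge0.7$. Hence $\phi\ge p^2-O(\sqrt\zeta)$. Finally, $(1-p^2)/2=\Lambda(\delta(S))$.
\end{proof}

\section{Listing candidate cuts}

The learner is built from the following list-decoding statement, which makes no assumption about the cost of $S$.

\begin{proposition}\label{prop:list}
Fix $k$ and $\eta>0$. There is an $\exp(\polylog n)$-time randomized algorithm that outputs a list of cuts with the following property. For every cut $S$, with probability at least $0.9$, the list contains $S$, or $\Sb$, or a set that is $(k,\eta)$-neutral for $S$.
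\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $k$ and $\eta$ from Proposition~\ref{prop:neutral} with error $\eps/2$, and let $S$ be optimal. With probability $0.9$ the list contains a cut of cost at most $\Lambda(\delta_2(F))+\eps/2$. Estimate the cost of every listed cut within $\eps/4$ (Claim~\ref{claim:estimate}) and output the best one.
\end{proof}

An \emph{arrow} from a set $v$ is a probability distribution on $V\setminus v$. If $v$ lies on one side of $S$, the \emph{leak} of the arrow is its mass on the other side. Put
\[ L=\lceil3\ln n\rceil,\qquad\gamma=1/(100L^2),\qquad\Delta=5L\gamma . \]
The next proposition is proved in Section~\ref{sec:arrows}.

\begin{proposition}\label{prop:arrows}
Fix $k$ and $\eta>0$. There is an $\exp(\polylog n)$-time randomized procedure that takes a partition of $V$ into blocks and $\polylog n$ bits of advice, and outputs an arrow from every block. Suppose that every block is a proper subset of $S$ or of $\Sb$, and that none is $(k,\eta)$-neutral for $S$. Then with probability at least $1-1/n$ over the coins, some advice string makes every leak at most $\gamma$.
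\end{proposition}

\subsection{Proof of Proposition~\ref{prop:list}}

We maintain a partition into \emph{one-sided} blocks, meaning subsets of $S$ or of $\Sb$. We also keep all arrows obtained so far. Assume that their leaks are at most $\gamma$.

A \emph{$\rho$-core} is a nonempty union $U$ of blocks such that every arrow from a subset of $U$ has mass at most $\rho$ outside $U$. Unions of $\rho$-cores are $\rho$-cores. The largest one inside a given set is found by repeatedly deleting blocks that violate the condition. The part of a $\rho$-core on either side of $S$ is empty or is a $(\rho+\gamma)$-core.

\begin{claim}\label{claim:core}
Given a $\rho$-core $U$, a one-sided $(\rho+\Delta)$-core inside $U$ can be found efficiently without knowing $S$.
\end{claim}
\begin{proof}
Keep a partition of $U$ into one-sided classes, starting from the blocks. If all arrows from within some class $C$ put mass at most $\Delta$ on $U\setminus C$, output $C$.

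Otherwise choose a violating arrow for each class $C$ and condition it on $U\setminus C$. This defines a Markov chain $Z_0,Z_1,\dots$ on the classes, with transition kernel $K$. The chain moves at every step, and each step changes side with probability at most $\gamma/\Delta=1/(5L)$. From any start,
\[ \ln n\ge H(Z_L\mid Z_0)=\sum_{l<L}\E\,\mathrm{KL}\bigl(K^{L-l-1}(Z_{l+1},\cdot)\,\big\|\,K^{L-l}(Z_l,\cdot)\bigr). \]
By Pinsker's inequality there are classes $C\ne C'$ and $t<L$ such that $K^t(C',\cdot)$ and $K^{t+1}(C,\cdot)$ are at statistical distance at most $1/2$. For classes on opposite sides this distance is at least $3/5$. So we may merge any such pair and repeat.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Start with singleton blocks and no arrows. In round $r=0,\dots,\lfloor\log_2n\rfloor+1$, set $\rho_r=1/2-r(\Delta+\gamma)$ and do the following.
\begin{enumerate}
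\item Add a new arrow from every block using Proposition~\ref{prop:arrows}.
\item Using Claim~\ref{claim:core}, extract disjoint one-sided $(\rho_r+\Delta)$-cores $C_1,\dots,C_{n_r}$ until the rest of $V$ contains no $\rho_r$-core. Make each $C_i$ a block.
\item Let $D_i$ be the largest $(\rho_r-\gamma)$-core that avoids all $C_j$ with $j\ne i$, or the empty set if there is none. After computing all the $D_i$, merge the blocks within each $C_i\cup D_i$.
\end{enumerate}
We branch over all advice strings in all rounds and list every block other than $V$ that ever appears. There are $\exp(\polylog n)$ branches.

Follow a branch that uses good advice for as long as the hypothesis of Proposition~\ref{prop:arrows} holds. Such a branch exists with probability $1-O(\log n)/n$. Step 3 keeps the blocks one-sided: any part of $D_i$ opposite to $C_i$ would be a $\rho_r$-core that avoids every $C_j$.

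Consider a $(\rho_r-\gamma)$-core $U$ after step 1 of round $r+1$. It was already such a core in round $r$, so it contains some $C_i$. If it contained no other $C_j$, it would lie in $D_i$ and so be a single block. This is impossible, as the new arrow from that block has all its mass outside $U$. Thus $U$ contains two of the $C_i$.

Since $\rho_{r+1}+\Delta=\rho_r-\gamma$, it follows that $n_{r+1}\le n_r/2$. But $n_0\le n$, and $n_r\ge1$ because $V$ is a core. So the hypothesis of Proposition~\ref{prop:arrows} fails in some round. At that point a block is $S$, $\Sb$, or neutral.
\end{proof}

\section{Finding arrows}\label{sec:arrows}

In this section we prove Proposition~\ref{prop:arrows}. We think of the advice as written by a randomized \emph{advisor} who knows $F$, $S$ and the procedure's coins. The procedure has an integer parameter $m=\polylog n$, on which the implicit constants do not depend.

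\begin{claim}\label{claim:average}
There is a procedure with the time and advice bounds of Proposition~\ref{prop:arrows} such that, under the same hypothesis, the following holds. For every distribution $\mu_0$ on blocks, the advisor can make the expected leak of a block drawn from $\mu_0$ at most $O(m^{-1/2})$.
\end{claim}

\begin{proof}[Proof of Proposition~\ref{prop:arrows}]
Take $m=O(\gamma^{-2})$ so that the bound in the claim is at most $\gamma/2$. By the minimax theorem, a single advisor strategy gives every block expected leak at most $\gamma/2$. Average the arrows from $O(\gamma^{-1}\log n)$ independent repetitions and apply the Chernoff bound.
\end{proof}

It remains to prove Claim~\ref{claim:average}.

\subsection{Denoising the effect of a block}

Call a block \emph{exceptional} if it lies in $S$ and has $\row(v)>\eta/4$, or lies in $\Sb$ and has $\col(v)>\eta/4$. By Fact~\ref{fact:few} there are $O(1)$ such blocks. As no block is neutral, every other block satisfies
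\begin{equation}\label{eq:gap}
\col(v)-\row(v)>3\eta/4\ \text{ if }v\subset S,\qquad\row(v)-\col(v)>3\eta/4\ \text{ if }v\subset\Sb .
\end{equation}
The procedure samples $m$ assignments to each block and treats the block as a single variable, uniform on $[m]$. By Claim~\ref{claim:grid}, for each $v$ this changes $\row(v)$ and $\col(v)$ by at most $\eta/8$, except with probability $O(m^{-1/2})$. From now on $\psi$ denotes the sampled function.

\paragraph{Terminals} For disjoint unions of blocks $A$ and $B$, let $M$ be the matrix of $\psi$ with row variables $A$, column variables $B$, and all other variables fixed at random. The quantity $\beta(A,B)=\E\norm{M^*M}_\HS^2$ is symmetric and lies in $[0,1]$. Adding an outside block $v$ to $A$ averages $M^*M$ over $v$. So if $M'$ is $M$ with $v$ resampled,
\begin{equation}\label{eq:drop}
\beta(A,B)-\beta(A\cup v,B)=\tfrac12\E\norm{M^*M-M'^*M'}_\HS^2 .
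\end{equation}

Put $\nu=m^{-400}$. The advisor names two \emph{terminals} $s\subseteq S$ and $t\subseteq\Sb$. Each starts with the exceptional blocks on its side, or with an arbitrary block if there are none. The advisor then adds blocks for as long as an addition lowers $\beta(s,t)+\beta(s,\Sb)+\beta(S,t)$ by more than $\nu$. This uses $O(1/\nu)$ blocks. For each of them the advisor supplies an arrow of leak zero, by naming another block on the same side. Every remaining $v\subset S$ satisfies
\begin{equation}\label{eq:saturated}
\beta(s,t)-\beta(s\cup v,t)\le\nu,\qquad\beta(s,\Sb)-\beta(s\cup v,\Sb)\le\nu,
\end{equation}
and symmetrically for $v\subset\Sb$.

The procedure estimates the drops $\beta(s,t)-\beta(s\cup v,t)$ and $\beta(s,t)-\beta(s,t\cup v)$ within $\nu/2$, with negligible failure probability. If the first estimate exceeds $2\nu$ then $v\subset\Sb$, and its arrow points to $t$. If the second does, its arrow points to $s$. The other blocks are \emph{undecided}; both of their drops are at most $3\nu$.

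Let $\mu_1$ and $\mu_2$ be $\mu_0$ conditioned on the undecided blocks in $S$ and in $\Sb$, respectively. If one of these sets has no mass, the advisor directs all undecided blocks to the terminal on the other side, and we are done. Otherwise put $\mu=(\mu_1+\mu_2)/2$. On undecided blocks we have $\mu_0\le2\mu$.

\paragraph{Labels} A \emph{point} $y$ has one coordinate for $s$, one for $t$, and one for each remaining block. Write $y^1$ and $y^2$ for its parts in $S$ and $\Sb$. Let $M$ be the matrix with row variables $s$ and column variables $t$, and let $N$ be the matrix with row variables $s$ and column variables $\Sb$. In both, all other variables are fixed as in $y$. Given an undecided block $v$ and $x\in[m]$, let $M'$ and $N'$ be the same matrices with $v$ reset to $x$. (We use $N'$ only when $v\subset S$.) The matrices $M$ and $M'$ have size $\exp(\polylog n)$, and the procedure can compute them.

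Let $\alpha>0$ be a small constant depending on $k$ and $\eta$. Let $\xi$ equal $0$ below $\alpha^2$, equal $1$ above $2\alpha^2$, and be linear in between. Put $X=\xi(MM^*)$ and $Y=\xi(M^*M)$.

Let $\Pi_1$ project onto the eigenvectors of $NN^*=\E[MM^*\mid y^1]$ with eigenvalue above $\alpha^2$. Define $r_1$ by $\ip{r_1,f}=(\Pi_1f)(y_s)$. This vector depends only on $y^1$. It satisfies $\norm{r_1}_2\le1/\alpha$, because $\alpha^2\Pi_1\preceq NN^*$ and $NN^*$ is bounded. Define $\Pi_2$ and $r_2$ symmetrically from $\E[M^*M\mid y^2]$. The denoised value of $\psi$ at $y$, with $v$ reset to $x$, is
\[ \omega_{v,x}(y)=\ip{Xr_1,M'Yr_2}=(\Pi_1XM'Y\Pi_2)(y_s,y_t),\qquad|\omega_{v,x}|\le\alpha^{-2}. \]

The procedure does not know $r_1$ and $r_2$. It can, however, compute orthonormal bases of the ranges of $X$ and $Y$, which have dimension at most $\alpha^{-2}$. Let the \emph{hint} $\kappa(y)$ list the coordinates of $Xr_1$ and $Yr_2$ in these bases, to precision $\nu$. The hint has $O(\log m)$ bits and yields all the values $\omega_{v,x}(y)$ within $O(\nu)$. Round these values to a grid of spacing $\alpha$, whose offset is a multiple of $\alpha\nu$ chosen by the advisor, and call the results $\tilde\omega_{v,x}$. The \emph{label} of $v$ is
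\[ \ell_v(y,\kappa)=\bigl(y_v,(\tilde\omega_{v,x})_{x\in[m]}\bigr). \]
This computation can be carried out with any hint $\kappa$, correct or not. We write $\ell_v$ for $\ell_v(y,\kappa(y))$.

With the correct hint, labels retain the information in $\psi_x$ and are nearly one-sided. These are the next two claims.

\begin{claim}\label{claim:faithful}
Let $v$ be undecided, and let $\Omega_{x,z}$ be the matrix obtained from $\tilde\omega_{v,x}$ by fixing $y_v=z$. Then $\norm{\Omega_{x,z}}_\HS\le2$ and $\E_{x,z}\norm{\Omega_{x,z}-\psi_x}_\op\le C\alpha$ for an absolute constant $C$.
\end{claim}
\begin{proof}
Rounding changes entries by at most $2\alpha$, so we may work with $\omega_{v,x}$. Its matrix is tiled by the submatrices $\Pi_1XM'Y\Pi_2$, each of Hilbert--Schmidt norm at most $1$. The corresponding tiles of $\psi_x$ are the $M'$.

By~\eqref{eq:drop}, $e=\norm{M'M'^*-MM^*}_\HS$ has mean at most $\sqrt{6\nu}\le\alpha^2$. We have $\norm{(I-X)M'}_\op^2\le2\alpha^2+e$, and likewise on the right. The squared operator norm of a tiled matrix is at most the average of those of its tiles. So replacing each tile $XM'Y$ by $M'$ costs an absolute multiple of $\alpha$ on average.

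The $\Pi_1$ together form a block-diagonal projection on functions of the rows of $\psi_x$, and
\[ \E_{x,z}\norm{(I-\Pi_1)\psi_x}_\op^2\le\E_{x,y^1}\bigl\|(I-\Pi_1)\,\E_{y^2}[M'M'^*]\,(I-\Pi_1)\bigr\|_\op\le\alpha^2+\E e . \]
If $v\subset\Sb$, we used here that $M'$ does not depend on $y_v$. The same bound holds for $\Pi_2$, and the triangle inequality completes the proof.
\end{proof}

\begin{claim}\label{claim:onesided}
There are a grid offset and a function $\kappa'(y)$ with $O(m^{201})$ bits such that
\[ \E_{v\sim\mu_i}H(\ell_v\mid y^i,\kappa')=O(m^{-90})\qquad\text{for }i=1,2. \]
\end{claim}
\begin{proof}
Let $v\subset S$ be undecided; the other side is symmetric. For symmetric matrices, expanding in the two eigenbases gives $\norm{\xi(A)-\xi(B)}_\HS\le\alpha^{-2}\norm{A-B}_\HS$. Thus, up to mean-square errors $O(\nu)$ over $x$ and $y$,
\[ XM'\approx\xi(M'M'^*)M'=M'\xi(M'^*M')\approx M'Y,\qquad\text{so}\qquad\omega_{v,x}\approx\ip{M'^*r_1,Y^2r_2}. \]
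For a function $f$ of the variables in $\Sb$, let $f|_y$ be the function of $t$ obtained by fixing the rest as in $y$. Then $M'^*r_1=g|_y$, where $g=N'^*r_1$ depends only on $x$ and $y^1$.

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $N^*N$ for its eigenvalues above $\sqrt\nu$. They depend only on $y^1$. Also $d\le\nu^{-1/2}$, and $|e_j|\le\nu^{-1/4}$ pointwise. The squared distance from $g$ to their span is at most $\alpha^{-2}(\sqrt\nu+\norm{N'^*N'-N^*N}_\HS)$. By~\eqref{eq:drop} and~\eqref{eq:saturated}, this has mean $O(\sqrt\nu)$. Therefore
\[ \E_{x,y}\Bigl|\omega_{v,x}(y)-\sum_{j\le d}\ip{g,e_j}\,\ip{e_j|_y,Y^2r_2}\Bigr|=O(\nu^{1/4}). \]
The numbers $\ip{e_j|_y,Y^2r_2}$ depend on neither $v$ nor $x$. Let $\kappa'$ record them, and their counterparts for $\Sb$, to precision $\nu$. Then $(y^1,\kappa')$ predicts $\omega_{v,x}$ with mean error $O(\nu^{1/4})=O(m^{-100})$.

For a random offset, it therefore predicts $\tilde\omega_{v,x}$ exactly except with probability $O(m^{-100})$. Fix an offset for which this holds on average over $v\sim\mu$ and $x$. Each $\tilde\omega_{v,x}$ takes $O(1)$ values, so the claim follows from Fano's inequality, summed over $x$.
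\end{proof}

\subsection{Locating the variance of a label}

The advisor picks $I_1,I_2$ independently and uniformly from $\{0,\dots,R-1\}$, where $R=m^{300}$. It names $I_1$ independent samples from $\mu_1$ and $I_2$ from $\mu_2$. These blocks are the \emph{initial probes}. Put $\lambda=m^{-19}$ and $T=m^{57}$.

A \emph{run} uses a uniform point $y$, drawn by the procedure, and further independent probes $u_1,\dots,u_T\sim\mu$. Let $Z_i(y)$ consist of $\kappa(y)$ and the labels of the initial probes and of $u_1,\dots,u_i$. Order the coordinates arbitrarily. In \emph{state} $(i,j)$ the revealed information is $u_1,\dots,u_i$, $Z_i$ and $y_{\le j}$. Each state determines two distributions on points $y'$:
\begin{itemize}
\item $Q$ is uniform, conditioned on $y'_{\le j}=y_{\le j}$ and on $\ell_u(y',\kappa(y))=\ell_u(y,\kappa(y))$ for all revealed probes $u$;
\item $P$ is $Q$ conditioned on $\kappa(y')=\kappa(y)$.
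\end{itemize}
So $P$ is the true conditional law of $y$, while $Q$ is a law that the procedure can sample once it is told $\kappa(y)$.

Let $\bp_v$ and $\bq_v$ be the laws of $\ell_v(y',\kappa(y))$ under $P$ and $Q$. We view them as vectors with the ordinary Euclidean norm. A state is \emph{calm} if $\E_{v\sim\mu}\norm{\bp_v-\bq_v}^2\le\lambda^2$.

The run starts at $(0,0)$. If the state is not calm and $i<T$, it reveals the next probe and its label. Otherwise it reveals the next coordinate. It ends when all of $y$ is known. It \emph{overflows} if it meets a state with $i=T$ that is not calm.

The \emph{target} of a step is the coordinate it reveals or, for a probe step, the terminal on the side of that probe. Write $\partial$ for the change of a quantity during a step. Each step charges $\norm{\partial\bp_v}^2$ to its target. Let $W_v$ be the vector of total charges, omitting the charge to $v$ itself. We show that $W_v$ lies on the correct side, and then that it can be computed.

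\begin{claim}\label{claim:cross}
For $v\sim\mu$, the expected mass of $W_v$ on the side opposite to $v$ is $O(m^{-33})$.
\end{claim}
\begin{proof}
For fixed probes and $i\le T$, put
\[ c_i(v)=\sum_{j\text{ opposite to }v}I(\ell_v;y_j\mid Z_i,y_{<j}). \]
We first show that $\E c_i(v)=O(m^{-90})$. By symmetry let $v\sim\mu_2$. Condition on the list $A$ of probes in $S$ that occur in $Z_i$, and on the number $r$ of the $u_1,\dots,u_i$ that lie in $\Sb$. The probes in $\Sb$, followed by $v$, are distributed as the first $I_2+r+1$ terms of a list $B$ of $R+r$ independent samples from $\mu_2$. Sum over the $R$ values of $I_2$. By the chain rule, the total is at most the expectation of
\begin{align*}
\sum_{j\text{ in }S}I(\ell_B;y_j\mid\kappa,\ell_A,y_{<j})
&\le\sum_{j\text{ in }S}I(\ell_B,y^2;y_j\mid\kappa,\ell_A,y^1_{<j})\\
&=I(\ell_B,y^2;y^1\mid\kappa,\ell_A)\\
&\le H(\kappa,\ell_A\mid y^1)+H(\ell_B\mid y^2).
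\end{align*}
The last step uses the independence of $y^1$ and $y^2$. By Claim~\ref{claim:onesided} the expectation is $O(m^{201}+(R+T)m^{-90})$. Dividing by $R$ gives the bound on $\E c_i(v)$.

Whether the run visits a state, and how it leaves it, are determined by the information in that state. By Pinsker's inequality, the steps $(i,j-1)\to(i,j)$ with target opposite to $v$ therefore contribute at most $2\E c_i(v)$ in total, for each $i$.

Now consider the step that reveals $u=u_{i+1}$, and suppose $u$ and $v$ are on opposite sides. Let $J_j$ be the mutual information of $\ell_u$ and $\ell_v$ under the conditional law in state $(i,j)$. Conditioned on state $(i,j-1)$, the expected decrease $J_{j-1}-\E J_j$ equals $I(\ell_v;y_j)-I(\ell_v;y_j\mid\ell_u)$. It is thus at most $I(\ell_v;y_j)$, and by symmetry at most $I(\ell_u;y_j)$. Every coordinate is opposite to $u$ or to $v$, and $J_j$ is finally zero. So $\E J_\tau\le c_i(u)+c_i(v)$ at every stopping time $\tau$. The value of $j$ at which the run reveals $u_{i+1}$ is such a time, and it does not depend on $u$ or $v$. By Pinsker's inequality this step contributes at most $4\E c_i(v)$.

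Summing over $i\le T$ gives $O(Tm^{-90})=O(m^{-33})$.
\end{proof}

\begin{claim}\label{claim:track}
With $\polylog n$ bits of advice per run, the procedure can compute nonnegative vectors $\hat W_v$, vanishing at $v$, with $\E_{v\sim\mu}\E\norm{\hat W_v-W_v}_1=O(m^{-9})$.
\end{claim}
\begin{proof}
The advisor supplies $\kappa(y)$, the probes, their sides, the times at which they are revealed, and the time of overflow, if any. Call a step \emph{ordinary} if it joins two calm states and precedes any overflow. The procedure sets the charges as follows.
\begin{itemize}
\item An ordinary step is charged $\norm{\partial\bq_v}^2$. This is estimated by rejection sampling from $Q$ (Claim~\ref{claim:point}), with mean error $O(m^{-9}/n)$.
\item There are at most $2T+1$ other steps up to overflow. At both ends of each, the advisor points out $m^{140}$ independent samples from $P$ (Claim~\ref{claim:point}). These give $\norm{\partial\bp_v}^2$ with mean error $O(m^{-70})$.
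\item Steps after overflow are not charged. Since $\bp_v$ is a martingale of norm at most $1$, the expected loss is at most $\Pr[\text{overflow}]$.
\end{itemize}
It remains to bound the overflow probability and the error from replacing $\bp_v$ by $\bq_v$.

Let $\mathcal{G}=\{y':\kappa(y')=\kappa(y)\}$ and $K=H(\kappa)=O(\log m)$. Revealing an outcome $o$ multiplies $Q(\mathcal G)$ by $P(o)/Q(o)$. So $\ln Q(\mathcal G)$ grows in expectation by the KL divergence between the laws of the outcome under $P$ and under $Q$. Its expectation is $-K$ before any label is revealed, and it is never positive. Hence these divergences have expected sum at most $K$. Each probe step contributes at least $\lambda^2/2$, by Pinsker's inequality. Therefore
\[ \Pr[\text{overflow}]\le2K/(\lambda^2T)=O(m^{-18}). \]

Regard $\bp=(\bp_v)$ and $\bq=(\bq_v)$ as vectors with squared norm $\E_{v\sim\mu}\norm{\cdot}^2$, and put $d=\bq-\bp$. An \emph{epoch} lasts from a calm state until the next calm state or overflow, and there are no epochs after overflow. Each ordinary step is an epoch. For the rest of the proof $\partial$ denotes change during an epoch.

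Fix the start of an epoch. Let $P'$ and $Q'$ be the laws of its transcript when the point is drawn from $P$ and from $Q$. In the second case we use the same hint and the same rule, and stop early if the transcript becomes impossible under $P$. Then $\E_{P'}\partial\bp=0$ and $\E_{Q'}\partial\bq=0$. Put $b=\sqrt{P'}-\sqrt{Q'}$, so that $P'-Q'=2\sqrt{P'}\,b-b^2$ and $\sum b^2\le\mathrm{KL}(P'\|Q')$. By Cauchy--Schwarz and $\norm{\partial\bq}\le\sqrt2$,
\[ \norm{\E_{P'}\partial d}=\Bigl\|\sum(P'-Q')\,\partial\bq\Bigr\|\le\E_{P'}\norm{\partial\bq}^2+3\,\mathrm{KL}(P'\|Q'). \]

Let $D=\E\sum\norm{\partial d}^2$, where the sum is over epochs. As $\E\sum\norm{\partial\bp}^2\le1$, we have $\E\sum\norm{\partial\bq}^2\le2+2D$. Now sum the identity $\norm{\partial d}^2=\partial\norm{d}^2-2\ip{d,\partial d}$. At the start of every epoch $\norm{d}\le\lambda$. At the end of the last one $d=0$, unless there is an overflow. Thus
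\[ D\le2\Pr[\text{overflow}]+2\lambda(2+2D+3K), \]
which gives $D=O(m^{-18})$. By Cauchy--Schwarz, the total expected error on ordinary steps is at most $D+2\sqrt D=O(m^{-9})$.
\end{proof}

\subsection{Blocks with predictable labels}

Normalizing $W_v$ gives a good arrow unless its mass is tiny. In that case we determine the side of $v$ directly. Let $w_v$ be the expectation of $\norm{W_v}_1$ given the initial probes.

\begin{claim}\label{claim:predict}
With $\polylog n$ bits of advice the procedure can estimate $\row(v)$ and $\col(v)$ for all undecided $v$. For each $v$ with $w_v\le4m^{-8}$, both errors are at most $\eta/8$ except with probability $O(m^{-1/2})$.
\end{claim}
\begin{proof}
Suppose $w_v\le4m^{-8}$. For a law $\bp$ on labels, let $\Gamma(\bp)$ be the best probability of guessing the label from its first component $y_v$. This is a sum of $m$ maxima, so $\Gamma$ is $\sqrt m$-Lipschitz. Let $\bp^0,\bp^-,\bp^+$ be the values of $\bp_v$ at the start of the run, just before $y_v$ is revealed, and just after. The martingale ends at a unit vector, so
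\[ w_v=\E\norm{\bp^--\bp^0}^2+1-\E\norm{\bp^+}^2 . \]
Also $\E\norm{\bp^+}^2\le\E\norm{\bp^+}_\infty=\E\Gamma(\bp^-)$. Hence $\E\Gamma(\bp^0)\ge1-w_v-\sqrt{mw_v}$. In other words, $\ell_v$ equals a fixed function of $(Z_0,y_v)$ except with probability $O(m^{-7/2})$.

The procedure draws $m^3$ uniform points. Each ordered pair of them defines a \emph{hybrid}, which takes its $S$-part from the first point and its $\Sb$-part from the second. The procedure cannot form the hybrids. Instead, for each hybrid the advisor supplies its hint and points out $m^5$ independent uniform points conditioned on having the same value of $Z_0$ (Claim~\ref{claim:point}). We call these its \emph{substitutes}. This advice does not depend on $v$.

Given $v$ and $z\in[m]$, take the first $2m$ drawn points with $y_v=z$. They exist for all $z$ except with probability exponentially small in $m$. Use half as rows and half as columns. For each of the $m^2$ resulting hybrids, compute $\ell_v$ at its first substitute with $y_v=z$.

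On average over $z$, there is no such substitute with probability at most $m\cdot m^{-5}$, since $q(1-q)^{m^5}\le m^{-5}$ for all $q\in[0,1]$. Again on average over $z$, the hybrid and its substitute have different labels with probability $O(m^{-7/2})$. Take a union bound over the $m^3$ hybrids used. Except with probability $O(m^{-1/2})$, we obtain for each $z$ a random $m\times m$ submatrix of $\Omega_{x,z}$, with the same rows and columns for all $x$.

Finally,
\[ \row(v)=2\sum_{i\le k}\E_{x,x'}\bigl(\ip{G^i_x,G^i_x}-\ip{G^i_x,G^i_{x'}}\bigr),\qquad\ip{G^i_x,G^i_{x'}}=\E_{a,a'}\bigl[(\psi_x\psi_{x'}^*)(a,a')^i\bigr]. \]
Replace $\psi_x\psi_{x'}^*$ by $\Omega_{x,z}\Omega_{x',z}^*$, clip its entries to $[-1,1]$, and average over $z$. By Claim~\ref{claim:faithful} and $\norm{AB}_\HS\le\norm{A}_\op\norm{B}_\HS$, this changes $\row(v)$ by at most an absolute multiple of $k^2\alpha$. We choose $\alpha$ to make this at most $\eta/16$. Evaluating the resulting expression on the sampled rows and columns adds mean error $O(m^{-1/2})$, and Markov's inequality gives the claim. The estimate of $\col(v)$ is symmetric.
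\end{proof}

\subsection{Proof of Claim~\ref{claim:average}}

Perform $m^{17}$ independent runs with the same initial probes, and average the vectors $\hat W_v$. If the average has mass at least $m^{-8}$, normalize it to obtain the arrow from $v$. (The mass of a coordinate is placed on any one of its variables.) Otherwise use Claim~\ref{claim:predict}: point to $s$ if the estimate of $\row(v)$ is below that of $\col(v)$, and to $t$ if not.

Let $v\sim\mu$. By Claims~\ref{claim:cross} and~\ref{claim:track}, the first rule contributes expected leak $O(m^{-9})/m^{-8}=O(1/m)$.

Each charge is at most $2$, and at all times the expected sum of future charges is at most $1$. So $\norm{W_v}_1$ has second moment at most $4$. If $w_v>4m^{-8}$, then by Chebyshev's inequality the average of the $W_v$ has mass at least $2m^{-8}$, except with probability $1/m$. By Claim~\ref{claim:track} and Markov's inequality, the probability that $w_v>4m^{-8}$ and the second rule is used is therefore $O(1/m)$. These bounds at most double when we pass from $\mu$ to $\mu_0$.

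If $w_v\le4m^{-8}$, then except with probability $O(m^{-1/2})$ the two estimates are within $\eta/8$ of their values for the sampled function. With the same exception, those are within $\eta/8$ of their values for the original function. In that case the second rule picks the correct terminal, by~\eqref{eq:gap}. \qed

\section{Hardness of improving the curve}

We combine the example from the introduction with a term that charges for the cut edges of a graph.

\begin{claim}\label{claim:gadget}
Fix $p\in[1/\sqrt2,1)$ and $\eta>0$. Suppose we are given a graph with a distribution $\pi$ on its vertices and edge weights $c_e\le1/4$. Let $c(U)$ be the weight of the edges leaving a vertex set $U$. In polynomial time one can build a circuit $F$ on uniform bits, grouped into one cluster per vertex, with the following properties. The constants are absolute, and $U$ also denotes the union of its clusters.
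\begin{enumerate}
\item Every cut that splits a cluster has $\Phi\le1/2$.
\item If $|\pi(U)-1/2|\le2\eta$ and $c(U)\le\eta$, then $\delta(U)\le p(1-p)+O(\eta)$.
\item For every $U$, $\Phi(U)\le e^{-c(U)/2}+O(\eta)$.
\item If $\pi(U)\le\eta$, then $\Phi(U)\le p^2+O(\eta)$.
\end{enumerate}
\end{claim}
\begin{proof}
Vertex $i$ has a uniform bit $z_i$ and a bit $\sigma_i$ that is $0$ with probability $p^{2\pi(i)}$. For each incident edge $e$ it also has a bit $a_{e,i}$ that is $1$ with probability $\sqrt{c_e}$. The biased bits are generated from separate uniform bits of the cluster, with total statistical error at most $\eta$. Each cluster has one more uniform bit $b_i$. Let $\chi_i$ be the parity of all its other uniform bits, and put
\[ F=\Bigl(\bigvee_i\sigma_i\Bigr)\sum_iz_i\;+\sum_{e=\{i,j\}}a_{e,i}a_{e,j}\;+\sum_ib_i\chi_i . \]

A cut that splits cluster $i$ separates $b_i$ from another of its bits $x$. Fixing everything else leaves $b_ix$ plus an affine function, which has cost $1/4$. This proves item 1.

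For the other cuts the third term is irrelevant. The first two terms use disjoint bits. So the cost of their sum is at most the sum of their costs, and at least each of them.

For item 2, the second term has cost at most $c(U)$. For the first term, let each side output the OR of its own $\sigma_i$ times the parity of its own $z_i$. The sum is correct if the two ORs agree, and correct with probability $1/2$ if not. They disagree with probability $2p(1-p)+O(\eta)$.

For item 3, put $r=\sqrt{c_e}\le1/2$. The matrix $(-1)^{a_{e,i}a_{e,j}}$ has Hilbert--Schmidt norm $1$, and its two singular values have product $2r(1-r)\ge r$. Its squared operator norm is therefore at most $1-c_e$. These norms multiply over the cut edges.

For item 4, all the $\sigma_i$ in $U$ vanish except with probability $O(\eta)$. Given this, each column of the sign matrix of the first term is either constant or $\pm\chi$, where $\chi=(-1)^{\sum_{i\in U}z_i}$. The constant columns have measure $p^2+O(\eta)$, and the others have measure at most $1-p^2\le p^2$. Every bounded $u$ satisfies $|\E u|+|\E u\chi|\le1$, so the correlation is at most $p^2+O(\eta)$.
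\end{proof}

A \emph{carving} of a graph is a rooted binary tree whose leaves are the vertices. Its width is the largest number of edges leaving the leaf set of a subtree. The \emph{carving-width} is the least width of a carving. We use the following theorem of Bonnet~\cite{Bon}: for every constant $C>1$, it is NP-hard to approximate the carving-width of cubic graphs within a factor of $C$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume $\eps<\delta$. Put $\delta'=\delta-\eps/4$, and choose $p>1/2$ with $p(1-p)=\delta'$. Then $p>1/\sqrt2$. Since $\Lambda$ is 2-Lipschitz on $[0,1/7]$, a cut of cost at most $\Lambda(\delta)-\eps$ has correlation at least $1-2\Lambda(\delta')+\eps=p^2+\eps$.

Choose $\eta$ small in terms of $\eps$. By Claim~\ref{claim:gadget}, an algorithm for the task in the theorem gives the following separator routine:
\begin{quote}
If some $U$ has $|\pi(U)-1/2|\le2\eta$ and $c(U)\le\eta$, then the routine finds $U'$ with $\eta\le\pi(U')\le1-\eta$ and $c(U')\le2$.
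\end{quote}
Its output can be checked, so a randomized routine can be amplified by repetition.

Take a cubic graph of carving-width at most $w$, and put $B=\lceil2w/\eta^3\rceil$. We build a carving of width at most $B$ from the top down. Let $A$ be a set of at least two vertices with at most $B$ boundary edges. If it has at most $B-3$ of them, split off any one vertex. Otherwise let $\pi$ be the law of the endpoint in $A$ of a random boundary edge. Every vertex then has mass at most $\eta$. Give every edge weight $\eta^2/w$.

The promise of the routine holds. To see this, start with $U=\emptyset$. Repeatedly add to $U$ the leaves of a minimal subtree of an optimal carving whose mass outside $U$ exceeds $\eta$. Each step adds mass between $\eta$ and $2\eta$. After at most $1/\eta$ steps we have $|\pi(U)-1/2|\le2\eta$, and at most $w/\eta$ edges leave $U$.

So the routine returns a set $U'$ that splits $A$ into two nonempty parts. Each has at most $(1-\eta)B+2w/\eta^2\le B$ boundary edges, and we recurse on both. Trying $w=1,2,\dots$ until the construction succeeds approximates the carving-width within a constant factor.
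\end{proof}

Alternatively, one can apply Claim~\ref{claim:gadget} to the graphs of Raghavendra, Steurer and Tulsiani~\cite[Theorem 3.5]{RST}, after rescaling the weights and splitting heavy edges into parallel ones. This gives Theorem~\ref{thm:hard} under the Small-Set Expansion Hypothesis, without using~\cite{Bon}.

\appendix
\section{Sampling claims}

The first claim is the standard exhaustive sampling argument~\cite{GGR,FK}.

\begin{claim}\label{claim:estimate}
The cost of a given cut can be estimated within any fixed error, with failure probability $\varrho$, in $O(\log(1/\varrho))$ queries and additional steps.
\end{claim}
\begin{proof}
Let a $\pm1$-valued $w$ attain $\Phi(S)$. Sample columns $b_1,\dots,b_q$, and let $\hat z$ be the average of the functions $w(b_i)\psi(\cdot,b_i)$. Then $\E\norm{\hat z-\psi w}_1\le q^{-1/2}$, and $u=\sign\hat z$ satisfies $\norm{\psi^*u}_1\ge\Phi(S)-2\norm{\hat z-\psi w}_1$. Try all $2^q$ guesses for the signs $w(b_i)$, estimate each $\norm{\psi^*u}_1$ by sampling, and take the largest. No guess has true value above $\Phi(S)$. Choose $q$ to be a large constant and take the median of repetitions.
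\end{proof}

\begin{claim}\label{claim:grid}
Restricting every block to $m$ independent random assignments changes $\row(v)$ and $\col(v)$ by $O(m^{-1/2})$ in mean square.
\end{claim}
\begin{proof}
The first two moments of the restricted statistic are linear combinations of $O(1)$ expectations of products of entries $\psi_x(a,b)$. Each product involves three mutually independent families of $O(1)$ samples: the $x$'s, the $a$'s and the $b$'s. If the samples within each family were independent, the moments would be the original statistic and its square.

Fix two of the families. The product then factors as $\prod_if_i(a_i)$ over the samples of the third, with each $f_i$ bounded. The last sample is fresh outside the set $J$ of blocks in which its index in $[m]$ repeats that of another sample. Blocks belong to $J$ independently, each with probability $O(1/m)$. By the Efron--Stein decomposition, $\E_J\operatorname{Var}(\E[f\mid a_J])=O(1/m)$ for bounded $f$. So replacing this sample by an independent one changes the expectation by $O(m^{-1/2})$. Repeat for all samples.
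\end{proof}

\begin{claim}\label{claim:point}
Let $y$ be a uniform point, let $Z(y)$ have $\polylog n$ bits, and let $J$ be a fixed set of coordinates whose values $y_J$ the procedure knows. Put $\mathcal{E}=\{y':y'_J=y_J,\ Z(y')=Z(y)\}$. Except with probability $\exp(-\log^2n)$, the following take time $\exp(\polylog n)$.
\begin{enumerate}
\item The advisor can point out $\polylog n$ independent uniform samples from $\mathcal E$, using $\polylog n$ bits.
\item The procedure can draw polynomially many uniform samples from any set that contains $\mathcal E$, lies in $\{y':y'_J=y_J\}$, and has an $\exp(\polylog n)$-time membership test.
\end{enumerate}
\end{claim}
\begin{proof}
Suppose $Z$ has $b$ bits. The density of $\mathcal E$ among the points agreeing with $y$ on $J$ is below $\varrho2^{-b}$ with probability at most $\varrho$. Take $\varrho=\exp(-2\log^2n)$, and let the procedure draw $\exp(\polylog n)$ such points. For item 1 the advisor gives the indices of the first few that lie in $\mathcal E$. Item 2 is rejection sampling.
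\end{proof}

In Section~\ref{sec:arrows} this claim is applied to all $O(nT)$ possible states of each run and to $\polylog n$ hybrids. The total effect of its failures on the stated bounds is negligible.

\end{document}
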